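# Linear Programming for Near-Optimal Control of Large Random Walks and Queueing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision processes whose state includes $k$ counters, with increments that depend on the action but not on the counters. Existing guarantees for the dual approximate linear program are relative to whatever a given set of features happens to represent. We give explicit features with which the program competes with *every* policy, provided that the competitor is charged the largest loss in an $\epsilon$-neighborhood of its state. The loss may be discontinuous, and no mixing is assumed. For fixed $k$, the running time is polylogarithmic in both the number of states and the horizon.

The main application is an approximation scheme for average-cost scheduling of open multiclass queueing networks. For a fixed number of classes and any load $\rho<1$, it finds a $(1+\epsilon)$-optimal policy in time polynomial in $1/\epsilon$, $\log\frac1{1-\rho}$, and a condition number that does not grow with the load. We also treat finite buffers, and show that the problem becomes NP-hard when translations are replaced by nonexpansive affine maps.

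## 1 Introduction

We study planning in Markov decision processes (MDPs) whose state is a vector of counts, such as queue lengths or stock levels. A few counters are enough to make such a problem large. Four queues with buffers of size $B$ have about $B^4$ states, and a queueing network at load $\rho$ typically holds on the order of $1/(1-\rho)$ jobs.

Approximate linear programming (ALP) replaces the states by a small number of features. Abbasi-Yadkori, Bartlett and Malek (2014) applied this idea to stationary distributions and tested it on a queueing network. Their guarantee is relative to the features, so it does not say how far the resulting policy is from optimal. They asked which other regularity conditions make large MDPs tractable.

We show that translation invariance is such a condition. Under it, the features can be written down in advance, and the comparison can be made with the optimal policy.

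### 1.1 Notation

Let $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, and let $|x|$ be the maximum-norm distance from $x\in\mathbb T^k$ to $0$. Convolution on $\mathbb T^k$ is written $*$. A trigonometric polynomial has degree at most $N$ if its frequencies lie in $\{-N,\dots,N\}^k$. The unit vectors are $e_1,\dots,e_k$, and $e_0=0$. Policies may be randomized and may use the history. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 1.2 The Linear Programming Formulation

Fix a start state, with point mass $\nu_0$, and a discount factor $\gamma\in(0,1)$. The occupancy measure $\mu_\pi$ of a policy $\pi$ is the law of the state-action pair at an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. For a loss $\ell$, write
$$J_\pi(\ell)=\mu_\pi^\top\ell,\qquad V_\pi(\ell)=J_\pi(\ell)/(1-\gamma).$$
Thus $V_\pi$ is the expected total loss of an episode that ends after each step with probability $1-\gamma$. Every occupancy measure satisfies the flow equation
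$$D\mu=(1-\gamma)\nu_0,\tag{1}$$
where $D\mu$ is the state marginal of $\mu$ minus $\gamma$ times the law of the next state.

For $\gamma=1$, equation (1) says that $\mu$ is stationary, which is the constraint in the average-cost linear program of Manne (1960). We write $\lambda_*$ for the optimal long-run average loss.

### 1.3 Approximation by Features

The dual ALP restricts $\mu$ to the form $\Phi\theta$, where $\Phi$ has $d$ columns, and chooses actions in proportion to $\Phi\theta$. This raises three difficulties. The span of $\Phi$ may contain no good solution of (1). There is still one constraint for each state. Finally, small violations of the constraints are amplified by the mixing time.

Our features remove all three. Their span contains an exactly feasible counterpart of every policy, and the constraints reduce to at most $d$ equations. We can therefore solve the program to exponentially high precision.

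### 1.4 Problem Definition

**Definition 1 (Controlled Random Walk).** The state is a pair $(s,x)$. The *phase* $s$ lies in a set $\mathcal S$ of size $S$, and the *position* $x$ lies in $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_k}$. There are $A$ actions. Under action $a$, the state moves to $(s',x+v)$ with probability $p(s',v\mid s,a)$. The loss $\ell(s,x,a)\in[0,1]$ is arbitrary.

We embed positions and jumps in $\mathbb T^k$ by dividing coordinate $i$ by $n_i$. Boundaries and restrictions on actions will be expressed through the loss.

**Definition 2 (Blurred Loss).** Let $\ell^\epsilon(s,x,a)$ be the maximum of $\ell(s,y,a)$ over positions $y$ with $|y-x|\le\epsilon$.

The input lists the $n_i$, the jumps and their rational probabilities in binary. We assume that the maximum of $\ell(s,\cdot,a)$ over a box can be computed efficiently, as it can in all our applications. Planning time is measured in bit operations. When a policy is executed, evaluating or sampling a fixed one-dimensional trigonometric density counts as an elementary operation.

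### 1.5 Our Contributions

Theorem 1 gives a linear program with
$$d=SA\cdot O\!\left(\frac1\epsilon\log\frac{2k}{\epsilon\eta}\right)^{k}\tag{2}$$
variables whose solution defines a policy $\widehat\pi$ with
$$J_{\widehat\pi}(\ell)\le\min_\pi J_\pi(\ell^\epsilon)+5\eta .$$
The number $d$ does not depend on the counter ranges, the transition probabilities or the horizon. Since $\eta$ enters only through its logarithm, the loss can contain exponentially large penalties.

We then remove the blur for two queueing models.

- **Finite buffers (Theorem 5).** For walks clipped to a box, with Lipschitz loss, we achieve average loss $\lambda_*+\epsilon$. For the four-queue network of Abbasi-Yadkori et al. (2014), with its loss scaled to $[0,1]$, the time is polynomial in $1/\epsilon$ and $\log B$.
- **Unbounded buffers (Theorem 7).** For any open multiclass network with $k$ classes, we achieve average holding cost $(1+\epsilon)\lambda_*$ using $\left(\frac\kappa\epsilon\log\frac2{1-\rho}\right)^{O(k)}$ features. Here $\kappa$ bounds the number of actions, the route lengths, and ratios of rates and of costs. There may be any number of bottlenecks, with any combination of loads below one.

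The exponent $k$ remains, so these are results for a fixed number of counters. Section 6 gives complementary lower bounds.

## 2 Related Work

Abbasi-Yadkori et al. (2014) bound the excess loss over any parameter $\theta$ by $O(\epsilon)$ plus $1/\epsilon$ times the constraint violation of $\theta$. The hidden constants include the mixing time of the output policy. Abbasi-Yadkori, Bartlett, Chen and Malek (2019) add tuning and a discounted version. Neither paper shows that features with small violation and near-optimal loss can be found.

The primal bounds of de Farias and Van Roy (2003) similarly depend on how well the features fit the optimal value function. Pakiman et al. (2020) sample primal features at random. Moment and polynomial-density methods for occupancy measures (Lasserre et al., 2008; Korda et al., 2016) are close in form to our program, and converge as the degree grows. The point of Theorem 1 is a degree bound that does not depend on the horizon.

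General discretization uses a mesh that shrinks polynomially with the horizon (Chow and Tsitsiklis, 1991). For a walk with unit steps and a horizon longer than the buffer, this saves nothing. Zhang and Gurvich (2024) aggregate states by matching moments, and reduce their number to roughly its square root. Halman et al. (2014) obtain polylogarithmic dependence on the number of states, for finite-horizon problems with a scalar state and monotone or convex costs.

Exact control is EXP-complete for a class of closed queueing networks whose size is part of the input (Papadimitriou and Tsitsiklis, 1999). For open networks, near-optimality results are mostly asymptotic, following Harrison (1988). Stolyar (2004) treats a one-dimensional workload, and Meyn (2003) uses workload relaxations that have pointwise optimal solutions. Budhiraja and Ghosh (2012) prove convergence of discounted values. Ata, Guang, Harrison and Si (2026) compute policies from Brownian approximations in high dimension, and leave their near-optimality as a conjecture. We know of no earlier scheme that is $(1+\epsilon)$-optimal at every load and runs in time polylogarithmic in $1/(1-\rho)$.

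We borrow several ideas:

- Shifting and mollifying a solution is the method of Krylov (2000), who applied it to value functions.
- Positive polynomial kernels go back to Fejér and Jackson, and de Klerk et al. (2017) use them in static optimization.
- Safety stocks are standard in network control (Meyn, 2003).
- Reordering steps so that a path stays near a line is how Eisenbrand and Weismantel (2018) use the Steinitz lemma in integer programming.

## 3 A Reduction to a Small Linear Program

For a controlled random walk,
$$(Du)(s',y)=\sum_a u(s',y,a)-\gamma\sum_{s,a,v}p(s',v\mid s,a)\,u(s,y-v,a).$$
This formula makes sense for measures and densities on all of $\mathbb T^k$, and $D$ commutes with convolution. We may therefore smooth an occupancy measure without creating any violation.

Let $m=\lceil4/\epsilon\rceil$, $r=\lceil\log_2(mk/\eta)\rceil$ and $N=r(m-1)$. Define a probability density on $\mathbb T^k$ by
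$$K(y)=\prod_{i=1}^kK_1(y_i),\qquad K_1(t)\propto\left(\frac{\sin\pi mt}{m\sin\pi t}\right)^{2r}.$$
It is a trigonometric polynomial of degree $N$. Let $\mathcal G\subset\mathbb T^k$ be the uniform grid with $2N+1$ points on each axis. The features are the translates of $K$ by grid points:
$$(\Phi\theta)(s,y,a)=\sum_{z\in\mathcal G}\theta(s,z,a)K(y-z).$$

Let $\bar\ell(s,z,a)$ be the maximum of $\ell(s,x,a)$ over positions $x$ with $|x-z|\le3\epsilon/4$, or zero if there are none. The program is
$$
\begin{aligned}
&\min_\theta\ \theta^\top\bar\ell\\
&\text{s.t. }\ \theta\ge0,\quad\mathbf 1^\top\theta=1,\quad D\Phi\theta=(1-\gamma)\,K*K*\nu_0\ \text{ on }\mathcal S\times\mathcal G.
\end{aligned}\tag{3}
$$

> **Input:** a controlled random walk, a start state, and $\gamma,\epsilon,\eta$.
>
> 1. Solve (3), with tolerance $\zeta=\eta(1-\gamma)/S$ in the flow constraints. Let $\widehat\theta$ be the solution and $\widehat J$ its value.
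> 2. Draw one offset $Z$ from $K*K$ and keep it fixed.
> 3. In state $(s,x)$, choose $a$ with probability proportional to $(\Phi\widehat\theta)(s,x+Z,a)$. If all these numbers vanish, choose arbitrarily.

**Figure 1:** The smoothed dual method.

### 3.1 Analysis

We state the theorem, prove a fact about the kernel, and then prove one lemma for each inequality.

**Theorem 1.** *For every controlled random walk and all $\gamma,\epsilon,\eta\in(0,1)$, the value and policy of Figure 1 satisfy*
$$J_{\widehat\pi}(\ell)-4\eta\ \le\ \widehat J\ \le\ \min_\pi J_\pi(\ell^\epsilon)+\eta.$$
*The number of features is (2). Planning takes time polynomial in $d$, the input length and $\log\frac1{1-\gamma}$. Choosing an action takes $O(kd)$ operations.*

**Lemma 2.**

1. *A trigonometric polynomial of degree at most $2N$ has the same average over $\mathcal G$ as over $\mathbb T^k$.*
2. *If $U$ has density $K$, then $\Pr(|U|>\epsilon/4)\le\eta$.*
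3. *For each $x$, the weights $K(z-x)/|\mathcal G|$ form a distribution on $\mathcal G$. It gives mass at most $\eta$ to $\{z:|z-x|>\epsilon/4\}$.*

*Proof.* Part 1 holds because every nonconstant character of degree at most $2N$ sums to zero over the grid.

Before normalization, $K_1$ is nonnegative and equals $1$ at $0$. By part 1, its integral is at least $1/(2N+1)$. For $\epsilon/4\le|t|\le1/2$ we have $m|\sin\pi t|\ge m\epsilon/2\ge2$, so
$$K_1(t)\le(2N+1)4^{-r}\le2rm\,4^{-r}\le m2^{-r}\le\eta/k.$$
A union bound over coordinates gives part 2. The weights in part 3 are a product of one-dimensional distributions, by part 1, so the same union bound applies. ∎

The next lemma shows that the features represent every policy.

**Lemma 3.** *For every policy $\pi$, program (3) has an exactly feasible point $\theta$ with $\theta^\top\bar\ell\le J_\pi(\ell^\epsilon)+\eta$.*

*Proof.* Let $\mu=\mu_\pi$ and set
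$$\theta(s,z,a)=\frac1{|\mathcal G|}\sum_x\mu(s,x,a)K(z-x).$$
By Lemma 2, this is a probability vector. The function $z\mapsto K(y-z)K(z-x)$ has degree at most $2N$, so its grid average is $(K*K)(y-x)$. Hence $\Phi\theta=K*K*\mu$. By (1),
$$D\Phi\theta=K*K*D\mu=(1-\gamma)K*K*\nu_0.$$

If $|z-x|\le\epsilon/4$, then $\bar\ell(s,z,a)\le\ell^\epsilon(s,x,a)$. The other grid points have total weight at most $\eta$. ∎

The same proof works for $\gamma=1$. Every stationary distribution therefore has a counterpart in the span whose violation, in the sense of Abbasi-Yadkori et al. (2014), is zero.

**Lemma 4.** *Let $\theta$ be a probability vector that satisfies each flow constraint of (3) to within $\zeta$. The policy defined from $\theta$ as in Figure 1 has $J(\ell)\le\theta^\top\bar\ell+4\eta$.*

*Proof.* Let $u=\Phi\theta$, $\nu=K*K*\nu_0$ and $f=Du-(1-\gamma)\nu$. Each $f(s,\cdot)$ has degree at most $N$. Applying Lemma 2 to its square gives
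$$\|f(s,\cdot)\|_1\le\|f(s,\cdot)\|_2\le\zeta.$$
Thus $\|f\|_1\le\eta(1-\gamma)$.

The process $(s_t,X_t+Z)$ is a Markov chain with initial density $\nu$. Let $\mathcal P$ be its forward operator, which is nonexpansive in $L_1$, and let $\mu$ be its state-action occupancy density. The densities $u$ and $\mu$ have the same conditional action probabilities. Their state marginals satisfy
$$\bar u=(1-\gamma)\nu+\gamma\mathcal P\bar u+f,\qquad\bar\mu=(1-\gamma)\nu+\gamma\mathcal P\bar\mu.$$
Subtracting gives $\|u-\mu\|_1\le\|f\|_1/(1-\gamma)\le\eta$.

A sample from $u$ has the form $(s,z+U,a)$, with $(s,z,a)\sim\theta$ and $U\sim K$. We can couple such a sample with $(s_T,X_T+Z,a_T)$ so that they agree with probability at least $1-\eta$.

The offset $Z$ is a sum of two samples from $K$, so $|U|+|Z|\le3\epsilon/4$ with probability at least $1-3\eta$. When both events hold, $|X_T-z|\le3\epsilon/4$, and hence $\ell(s_T,X_T,a_T)\le\bar\ell(s,z,a)$. Taking expectations proves the claim. ∎

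*Proof of Theorem 1.* Round the coefficients and right-hand sides of the flow constraints to rationals, with error at most $\zeta/4$. Require the rounded constraints to hold to within $\zeta/2$.

Since $\theta$ is a probability vector, every exactly feasible point remains feasible. Every point of the rounded program satisfies the true constraints to within $\zeta$. The rounded program has $d$ variables and $O(d)$ constraints, so it can be solved exactly in the stated time. Lemmas 3 and 4 give the two inequalities. ∎

We will mostly use a rescaled form. If the loss lies in $[0,Q]$ with $Q\ge1$, take $\eta=(1-\gamma)/(5Q)$. Then
$$V_{\widehat\pi}(\ell)\le\min_\pi V_\pi(\ell^\epsilon)+1,\tag{4}$$
and the rescaled value $\widehat V$ lies between $V_{\widehat\pi}(\ell)-1$ and $\min_\pi V_\pi(\ell^\epsilon)+1$.

## 4 Finite Buffers

In a *clipped walk*, the position lies in $\prod_i\{0,\dots,B_i\}$ and moves to $\operatorname{clip}(x+v)$, the nearest point of the box. Phases and jumps are drawn as in Definition 1. We assume that the loss lies in $[0,1]$, can be evaluated at any point, and satisfies
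$$|\ell(s,x,a)-\ell(s,y,a)|\le\max_i|x_i-y_i|/B_i.$$
Clipping is not translation invariant. We handle it by letting the planner perform the clipping itself, anywhere near the boundary.

### 4.1 Analysis

**Assumption A1 (Bounded Span).** There is a known $\tau$ such that, for every start state and every $\gamma$, the optimal discounted total loss is within $\tau$ of $\lambda_*/(1-\gamma)$.

This holds if the average-cost Bellman equation has a solution of span at most $\tau$. It places no condition on suboptimal policies.

**Theorem 5.** *For a clipped walk satisfying A1, one can estimate $\lambda_*$ to within $\epsilon$ and implement a policy with average loss at most $\lambda_*+\epsilon$. The time for the estimate, and for any one decision, is*
$$\left(\frac1\epsilon\log\frac{2k(1+\tau)\max_iB_i}{\epsilon}\right)^{O(k)}\cdot\operatorname{poly}(\text{input length}).$$

*Proof.* It suffices to obtain error $O(\epsilon)$. We may assume $|v_i|\le B_i$, since truncating larger jumps changes nothing. We round the loss to be constant on cells with sides $\lceil\epsilon B_i\rceil$. This changes it by at most $\epsilon$ and makes box maxima computable.

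*The auxiliary walk.* Its position $y$ lives on a torus with sides $10B_i$, and we represent $y_i$ in $(-5B_i,5B_i]$. Let $q=\lceil\log_2(1+\max_iB_i)\rceil$. One round consists of an ordinary step followed by $q$ pushes. The ordinary step makes the original jump without clipping. Push $j$ adds $2^{j-1}u$ to $y$, where the controller chooses $u\in\{-1,0,1\}^k$.

We call a step *legal* in the following cases.

- An ordinary step is legal if $-\epsilon B_i\le y_i\le(1+\epsilon)B_i$ for all $i$. Its loss is $\ell(s,\operatorname{clip}(y),a)$.
- A push is legal if each coordinate it raises ends at or below $\epsilon B_i$, and each coordinate it lowers ends at or above $(1-\epsilon)B_i$. End points are computed in $\mathbb Z$. Its loss is zero.

Every other step has loss $Q=(q+1)(\tau+1)/\epsilon$. Put $\gamma=1-1/Q$ and $H=1/(1-\gamma^{q+1})$, so that $(\tau+1)/\epsilon\le H\le Q$. Start both walks at the same state. Let $V_*$ be the optimal total loss of the clipped walk at discount $\gamma^{q+1}$.

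*A competitor.* Follow an optimal policy of the clipped walk, and undo each overshoot exactly using its binary expansion. All these steps remain legal if each $y_i$ is changed by at most $\epsilon B_i$. With blur parameter $\epsilon/10$, the blurred total loss is therefore at most $V_*+O(\epsilon H)$.

*Tracking.* Run the policy given by (4) on the auxiliary walk, and apply its ordinary actions to the clipped walk, with the same jumps. If clipping hides a jump, sample it from its conditional law. After the first illegal step, act arbitrarily. Until then $y$ does not wrap around the torus.

We claim that until then $|y_i-x_i|\le\epsilon B_i$ at every ordinary step. Suppose this holds before a jump $v$, and let $x',y'$ be the positions at the next ordinary step.

- If $x_i'=B_i$, legality gives $y_i'\le x_i'+\epsilon B_i$.
- Otherwise $x_i'\ge x_i+v_i$, so $y_i+v_i\le x_i'+\epsilon B_i$. Each legal push preserves this upper bound, because $x_i'\ge0$.

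The lower bound is symmetric, which proves the claim.

The two losses thus differ by $O(\epsilon)$ per round before the first illegal step. The penalty $Q\ge H$ covers all later loss. So the total loss $V$ of the clipped walk satisfies
$$V_*\le V\le\widehat V+1+O(\epsilon H)\le V_*+2+O(\epsilon H).$$
By A1, both $\widehat V/H$ and $V/H$ are within $O(\epsilon)$ of $\lambda_*$.

*Average loss.* After each round, with probability $1/H$, plan again from the current state. The expected number of episodes begun in $t$ rounds is at most $1+t/H$. Each has conditional expected loss at most $H(\lambda_*+O(\epsilon))$. ∎

The four-queue network of Abbasi-Yadkori et al. (2014) is a clipped walk with one phase and loss $\|x\|_1/\sum_iB_i$. Its dynamics and loss are monotone in $x$. Hence A1 holds whenever $\tau$ bounds the expected time needed to empty the network.

Both server loads are below one, so the servers can choose queues with fixed probabilities that give every counter a negative mean increment. Then $\sum_ix_i^2$ has drift at most $-1$ outside a finite set that does not depend on the buffers. From that set, the network empties in a bounded number of steps with probability bounded below. So $\tau=O(\max_iB_i^2)$, with a constant depending only on the rates, and Theorem 5 runs in time polylogarithmic in the buffers.

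For rejection rates, a much finer accuracy than $\epsilon$ may be needed. It can be had in exchange for slightly larger buffers. In a *processing network*, action $a$ is allowed in phase $s$ when
$$b^-(s,a)\le x\le B-b^+(s,a),$$
where $b^\pm\ge0$ and all jumps of $(s,a)$ lie between $-b^-$ and $b^+$. Each phase has an action with $b^\pm=0$. The loss depends only on $(s,a)$. Phases can describe admission decisions, setups and breakdowns.

**Corollary 6.** *Let $b_i=\lfloor\epsilon B_i\rfloor$. One can compute a policy for buffers $B+2b$ and start position $x_0+b$ whose loss $J$ exceeds by at most $\eta$ the optimum for buffers $B$ and start position $x_0$. The time is $\left(\frac1\epsilon\log\frac{2k}{\epsilon\eta(1-\gamma)}\right)^{O(k)}\operatorname{poly}(\text{input length})$.*

*Proof.* Use a torus with sides $B_i+2b_i+1$. Give loss $1/(1-\gamma)$ to pairs that are not allowed in the larger network, and take blur parameter $\epsilon/4$. A policy for the smaller network, shifted by $b$, pays no blurred penalty.

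Apply Theorem 1 to the rescaled loss with accuracy $\eta(1-\gamma)/5$. At the first forbidden pair, switch permanently to actions with $b^\pm=0$. The penalty covers all later loss. ∎

## 5 Unbounded Buffers

We now consider the standard uniformized model of an open multiclass network with preemptive scheduling. Class $i\in\{1,\dots,k\}$ is served at station $\sigma(i)$. An action is a set of classes, at most one per station. It is admissible if all these queues are nonempty. Stations may idle.

At most one event occurs in each step. A job arrives to class $i$ with probability $\alpha_i$. A potential completion occurs at class $i$ with probability $\beta_i$, where $\sum_i(\alpha_i+\beta_i)\le1$. If class $i$ is being served, a job then moves to class $j$ with probability $R_{ij}$, and otherwise leaves. The loss is $c^\top x$, scaled so that $\min_ic_i=1$. The network starts empty.

Assume that $G=\sum_{t\ge0}(R^\top)^t$ is finite and that the throughputs $r=G\alpha$ are positive. Define
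$$\rho_\sigma=\sum_{i:\sigma(i)=\sigma}\frac{r_i}{\beta_i},\qquad\delta_\sigma=1-\rho_\sigma,\qquad\delta=\min_\sigma\delta_\sigma,$$
$$\kappa=\max\left\{A,\ \max_ic_i,\ \max_i1/r_i,\ \mathbf 1^\top G\mathbf 1\right\}.$$
Here $k<A\le2^k$. None of the terms of $\kappa$ diverges as the load $1-\delta$ increases to one.

### 5.1 Analysis

**Theorem 7.** *For every such network with $\delta>0$ and every $\epsilon\in(0,1)$, a policy with average loss at most $(1+\epsilon)\lambda_*$ can be computed in time*
$$\left(\frac\kappa\epsilon\log\frac2\delta\right)^{O(k)}\cdot\operatorname{poly}(\text{input length}).$$
*The same bound holds for each decision.*

The optimal loss is of order $1/\delta$, so we can afford a safety stock, and a blur, of order $\epsilon/\delta$. The main task is to find a near-optimal competitor that stays in a box of side about $1/\delta$. We obtain it by reordering the actions of an optimal policy.

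We use two standard devices. A policy may *freeze* jobs by ignoring them. It may also add *dummy* jobs, which are served in simulation when their queue has no real job. An unobserved potential completion is then sampled from its conditional law. Dummy jobs show that optimal discounted values are nondecreasing in $x$.

**Lemma 8.** *We have $\lambda_*\le\kappa^2/\delta$. An explicit policy takes $x+e_i$ to $x$ in finite expected time, with expected total loss at most $C_0(1+c^\top x)$, where $C_0=2\kappa^4\delta^{-k-1}$.*

*Proof.* Let station $\sigma$ pick its class $i$ with probability $r_i/(\beta_i\rho_\sigma)$, and serve it if it is nonempty. This is a Jackson network. Its stationary queue lengths are independent and geometric with parameters $\rho_{\sigma(i)}$ (Jackson, 1957). Its average loss is at most $\kappa^2/\delta$, and it is empty with probability at least $\delta^k$.

By the cycle formula, the expected sum of $1+c^\top X_t$ between visits to $0$ is at most $2\kappa^2\delta^{-k-1}$. With probability $r_i/G_{ii}\ge\kappa^{-2}$, the first step of a cycle brings a job that visits class $i$. The cycle then reaches a state at least $e_i$.

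The Jackson network is monotone in its start state. So the expected sum of $1+c^\top X_t$ from $e_i$ until emptying is at most $C_0$. Now freeze $x$ and run this policy on the other jobs. ∎

**Lemma 9.** *There are an optimal stationary policy and a function $h\ge0$ with $h(0)=0$ such that, under this policy,*
$$\mathbb E[h(X_{t+1})\mid X_t=x]-h(x)=\lambda_*-c^\top x.\tag{5}$$
*Let $\Psi=(\delta h+\Psi_0^2)^{1/2}$, where $\Psi_0=4\kappa^4/\delta$. Then:*

1. *$\|x\|_1\le3\kappa^2\Psi(x)/\sqrt\delta$ for every $x$.*
2. *For $T\ge2$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$ we have $\max_{t\le T}\Psi(X_t)\le\kappa^{O(1)}\delta^{-1}\log(T/\zeta)$.*
3. *$\lambda_*\ge1/(2\kappa^4\delta)$.*

*Proof.* *The optimality equation.* We use the vanishing-discount argument (Sennott, 1989). By Lemma 8, the optimal discounted values satisfy
$$0\le V_\gamma(x+e_i)-V_\gamma(x)\le C_0(1+c^\top x).$$
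The Abelian inequality gives $\limsup_{\gamma\to1}(1-\gamma)V_\gamma(0)\le\lambda_*$. Along a subsequence, $V_\gamma-V_\gamma(0)$ converges pointwise to some $h\ge0$, and $(1-\gamma)V_\gamma(0)$ converges to some $\lambda\le\lambda_*$. Each state has finitely many actions and successors, so
$$\lambda+h(x)=c^\top x+\min_a\mathbb E_a h(X').$$
The greedy policy has expected loss at most $t\lambda$ in its first $t$ steps from $0$. Thus $\lambda=\lambda_*$, and (5) holds. The differences $g_i(x)=h(x+e_i)-h(x)$ lie in $[0,C_0(1+c^\top x)]$.

*Workloads.* Let $W_\sigma(x)=\sum_{i:\sigma(i)=\sigma}(Gx)_i/\beta_i$. Then
$$W_\sigma(x)\le\kappa^2\|x\|_1,\qquad\|x\|_1\le\sum_\sigma W_\sigma(x).$$
The drift of $W_\sigma$ is $I_\sigma-\delta_\sigma$, where $I_\sigma$ indicates that station $\sigma$ idles.

Start from a state $x$ with $W_\sigma(x)=W\ge4\kappa^2\lambda_*$. For $t\le W/(2\delta_\sigma)$ we have $\mathbb EW_\sigma(X_t)\ge W/2$, so $\mathbb Ec^\top X_t-\lambda_*\ge W/(4\kappa^2)$. Summing (5) gives $h(x)\ge W^2/(8\kappa^2\delta_\sigma)$. Since $4\kappa^2\lambda_*\le\Psi_0$, every state satisfies
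$$W_\sigma\le3\kappa\sqrt{\delta_\sigma/\delta}\;\Psi,\qquad\text{and hence}\qquad W_\sigma/\delta_\sigma\le3\kappa\Psi/\delta.\tag{6}$$
This proves part 1. Also, concavity of the square root and (5) give
$$\mathbb E\Psi(X')-\Psi(x)\le\frac{\delta(\lambda_*-c^\top x)}{2\Psi(x)}.\tag{7}$$

*The cost of one more job.* Run the optimal policy from $x$. Add a tagged job to class $i$, and serve it only when its station would otherwise idle. Let $i_t$ be its class and $T_i$ its departure time. No event moves both this job and the original process.

Let $n_i=(\mathbf 1^\top G)_i\le\kappa$, so that $n_i=1+\sum_jR_{ij}n_j$. Define
$$U_i(x)=\frac{W_{\sigma(i)}(x)}{\delta_{\sigma(i)}}+\frac{4\kappa n_i\Psi(x)}\delta,$$
with value zero after departure. Write $I=I_{\sigma(i)}$. By (7), movement of $x$ contributes at most
$$-1+\frac I\delta+\frac{2\kappa^2\lambda_*}{\Psi_0}\le-\frac12+\frac I\delta$$
to the drift of $U$. By (6), movement of the tagged job contributes at most
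$$I\beta_i(3\kappa-4\kappa)\Psi/\delta\le-I/\delta,$$
because $\beta_i>r_i\ge1/\kappa$. The total drift is at most $-1/2$, so $\mathbb ET_i\le2U_i(x)\le14\kappa^2\Psi(x)/\delta$.

The optimality equation gives $g_i(x)\le c_i+\mathbb Eg_{i_1}(X_1)$, with $g=0$ after departure. Iterating,
$$g_i(x)\le\kappa\,\mathbb ET_i+\mathbb E[g_{i_t}(X_t);\,T_i>t].$$
By part 1, each $g_j$ is at most a network-dependent multiple of $\Psi$. We have $\mathbb E\Psi(X_t)^2=O(t)$ by (5), and $\Pr(T_i>t)=o(1/t)$. The last term therefore tends to zero by Cauchy–Schwarz. It follows that
$$0\le\Psi(x+e_i)-\Psi(x)\le\frac{\delta g_i(x)}{2\Psi(x)}\le\Gamma,\qquad\Gamma=7\kappa^3.$$

*Tails.* We use a drift argument in the style of Hajek (1982). One step changes $\Psi$ by at most $\Gamma$, and $\Psi(x)\le\Psi_0+\Gamma\|x\|_1$. Let $\Psi_1=4\Gamma\kappa^2/\delta$. When $\Psi\ge\Psi_1$, we get $c^\top x-\lambda_*\ge\Psi/(4\Gamma)$, so the drift in (7) is at most $-\delta/(8\Gamma)$.

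Put $\vartheta=\delta/(8\Gamma^3)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the drift of $e^{\vartheta\Psi}$ is nonpositive in that region. Starting from $0$,
$$\mathbb Ee^{\vartheta\Psi(X_t)}\le(t+1)e^{\vartheta(\Psi_1+\Gamma)}.\tag{8}$$
Markov's inequality and a union bound give part 2.

*The lower bound.* Take a station with $\delta_\sigma=\delta$. Arrivals alone contribute $\sum_i\alpha_iW_\sigma(e_i)^2\ge\rho_\sigma^2\ge\kappa^{-2}$ to the mean squared increment of $W_\sigma$. So the drift of $W_\sigma^2$ is at least $\kappa^{-2}-2\delta W_\sigma$.

By (6) and (8), $\mathbb EW_\sigma(X_t)^2=o(t)$. The long-run average of $W_\sigma$ is therefore at least $1/(2\kappa^2\delta)$. Since $W_\sigma\le\kappa^2c^\top x$, part 3 follows. ∎

Parts 1 and 2 confine the optimal policy only at scale $\delta^{-3/2}$, which is too large for our purpose. The next lemma improves this to $1/\delta$.

We first fix the parameters. Assume that $1/\epsilon\ge2$ is an integer. Let
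$$H=\left\lceil(\kappa/(\epsilon\delta))^{Ck}\right\rceil,\qquad L=\lceil\ln H\rceil,\qquad\gamma=1-1/H,$$
where $C$ is a large absolute constant. In the rest of this section, "poly" means $(\kappa L/\epsilon)^{O(1)}$, with an exponent that does not depend on $C$. For large $C$, each quantity of size $\mathrm{poly}\cdot\delta^{-O(k)}$ that appears below is at most $\epsilon H\min(1,\lambda_*)$.

Let $\bar\Psi\le\mathrm{poly}/\delta$ be the bound in part 2 of Lemma 9 for $T=2H^2$ and $\zeta=H^{-3}$. Put
$$b_0=\left\lfloor\frac{\epsilon}{2\kappa^6\delta}\right\rfloor,\qquad w=\left\lfloor\frac{\epsilon b_0^2}{2500\kappa^2L}\right\rfloor,\qquad w_1=\left\lfloor\frac w{10L}\right\rfloor.$$
There are two cases.

- *Heavy load, $w_1\ge1$.* Set $b=b_0$ and $M=\lceil\kappa^2/\delta+2\bar\Psi^2/(\delta w_1)\rceil$. Here $w_1\ge\delta^{-2}/\mathrm{poly}$, so $M\le\mathrm{poly}/\delta$.
- *Moderate load, $w_1=0$.* Here $1/\delta\le\mathrm{poly}$. Set $b=0$ and $M=\lceil3\kappa^2\bar\Psi/\sqrt\delta\rceil$.

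In both cases $b\|c\|_1\le\epsilon\lambda_*$.

Consider the controlled random walk that makes the network's jumps under every action, admissible or not. Place it on a torus of side $n=M+5b+2$, and start it at $x_0=3b\mathbf 1$. Call $(x,a)$ *legal* if $x\in[0,M+5b]^k$ and $a$ is admissible at $x$. A legal step never wraps around. Let the loss $\ell$ be $c^\top x$ on legal pairs and $H^2$ elsewhere.

Take the blur parameter $\epsilon'=(b+\frac12)/n$, which blurs each counter by $b$. In both cases $1/\epsilon'\le\mathrm{poly}$.

**Lemma 10.** *Some policy $\pi$ for this walk has $V_\pi(\ell^{\epsilon'})\le(1+O(\epsilon))H\lambda_*$.*

*Proof.* An event of probability $O(H^{-3})$ contributes $O(1)$ to the total loss, and so do all times after $H^2$. Let $X_t$ be the optimal process of Lemma 9, started empty. By (5),
$$\textstyle\sum_t\gamma^t\,\mathbb Ec^\top X_t\le H\lambda_*.$$
At moderate load there is no blur, and parts 1 and 2 of Lemma 9 show that this process proves the claim. Assume heavy load from now on.

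*Every window contains a small state.* Suppose $\Psi(x)\le\bar\Psi$. By (5), the expected time to reach $\{y:c^\top y\le M\}$ from $x$ is at most $h(x)/(M-\lambda_*)\le w_1/2$. So the next $w_1$ states all miss this set with probability at most $1/2$.

A window of length $w$ contains $10L$ such trials. Combine the Markov property with part 2 of Lemma 9 and a union bound. With probability $1-O(H^{-3})$, every window of length $w$ before time $2H^2$ contains a state with $c^\top X_t\le M$.

*An interpolated path.* Let $m=w/\epsilon$, and let $U$ be uniform on $\{0,\dots,m-1\}$ and independent of $X$. Set $t_0=0$. For $j\ge1$, let $t_j$ be the first minimizer of $c^\top X_t$ over $jm+U\le t<jm+U+w$. Let $\bar X_t$ interpolate linearly between the points $X_{t_j}$. On the event above, $\bar X_t\in[0,M]^k$ for all $t\le H^2$.

For $j\ge2$, the total weight of $X_{t_j}$ in the interpolation is $(t_{j+1}-t_{j-1})/2\le(1+\epsilon)m$. This weight is placed at times no earlier than $(j-1)m+U$. Also $c^\top X_{t_j}\le c^\top X_{jm+U}$. The term $j=1$ contributes at most $9\kappa m^2$. Averaging over $U$,
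$$\mathbb E\sum_t\gamma^tc^\top\bar X_t\le9\kappa m^2+(1+\epsilon)\gamma^{-m}\sum_t\gamma^t\,\mathbb Ec^\top X_t\le(1+O(\epsilon))H\lambda_*.\tag{9}$$

*A policy that follows this path.* For each action $a$, let $\xi_1^a,\xi_2^a,\dots$ be independent jumps drawn from the law of $a$. We construct $X$ and a second walk $Y$, started at $x_0$, from these sequences:

- The $i$th use of $a$ by $X$ receives $\xi_i^a$.
- The $i$th use of $a$ by $Y$ receives $\xi_{i+3m}^a$.

The first $3m$ entries of each sequence are private randomness of the controller of $Y$.

During $[t_j,t_{j+1})$, the controller of $Y$ plays the same multiset of actions as $X$, spread evenly. Precisely, if $a$ occurs $N_a$ times, it gives the $i$th copy the key $i/N_a$ and plays the actions in order of their keys.

This policy does not anticipate. At time $t_j$, both walks have used each action equally often. The controller therefore knows the next $3m$ entries that $X$ will read from each sequence. This is enough to determine $t_{j+1}$ and the multiset. Each jump of $Y$ is an entry not previously read, so it has the correct conditional law.

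*The tracking error.* Consider a run of at most $3m$ consecutive entries among the first $2H^2$ of one sequence. By Hoeffding's inequality, a given coordinate of its centered sum exceeds $b/(6\kappa)$ in absolute value with probability at most
$$2\exp\left(-\frac{b^2}{216\kappa^2m}\right)\le2H^{-11}.$$
With probability $1-O(H^{-3})$, this happens for no run and no coordinate. We work on that event, and measure distances in the maximum norm.

The vector $Y_{t_j}-x_0-X_{t_j}$ is a sum, over the $A\le\kappa$ actions, of a difference of two runs of length $3m$. Their means cancel, so its norm is at most $b/3$.

Now take a block of length $N'$. After $t$ of its steps, the number of copies of $a$ played is within $1+AN_a/N'$ of $tN_a/N'$. These errors sum to at most $2A$. The centered noise of the partial block, and that of the whole block, are each at most $b/6$. So $Y$ stays within $2A+b/3$ of its chord.

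Since $b\ge6\kappa$, we conclude that
$$\|Y_t-x_0-\bar X_t\|_\infty\le b\qquad\text{for }t\le H^2.$$
Every position within $b$ of $Y_t$ therefore lies between $b\mathbf 1$ and $\bar X_t+5b\mathbf 1$. All actions are legal at such positions. The blurred loss is at most $c^\top\bar X_t+5\epsilon\lambda_*$, and (9) completes the proof. ∎

The algorithm never computes $h$ or the policy of Lemma 10. They only show that the linear program has a good feasible point.

*Proof of Theorem 7.* Apply (4) to the walk above. The program has $\mathrm{poly}^k$ variables, which gives the stated time. By Lemma 10, its policy has total loss $V\le(1+O(\epsilon))H\lambda_*$.

Operate the network in cycles, each starting empty:

1. Add $3b$ dummy jobs to every class, and draw a fresh offset $Z$.
2. Follow $\widehat\pi$. Stop after each step with probability $1/H$, or just before the first illegal step.
3. Remove all jobs, one at a time, by Lemma 8.

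An illegal step has loss $H^2$, so stage 2 meets one with probability at most $V/H^2=O(\epsilon)$. By memorylessness, the expected length of stage 2 is at least $(1-O(\epsilon))H$. Its expected holding loss is at most $V$.

Stage 3 starts with at most $kn$ jobs. Its expected loss is at most $C_0\kappa(kn)^2\le\epsilon H\lambda_*$.

The real jobs cost no more than the real and dummy jobs together. By the renewal-reward theorem, the average loss is at most $(1+O(\epsilon))\lambda_*$. Rescaling $\epsilon$ finishes the proof. ∎

## 6 Lower Bounds

The following result shows that the blur, the exponent $k$ and the restriction on the dynamics each have a role.

**Theorem 11.**

1. *For controlled random walks with $k=1$, it is NP-hard to distinguish $\min_\pi J_\pi(\ell)=0$ from $\min_\pi J_\pi(\ell)\ge3/4$.*
2. *In the setting of Theorem 5, estimating $\lambda_*$ to within $\epsilon$ can require $\Omega(1/\epsilon)^k$ evaluations of the loss.*
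3. *Allow updates $x\mapsto\operatorname{clip}(Fx+v)$ on $[-1,1]^3$, where $\|F\|_2\le1$ and $(F,v)$ depends on the phase and action. Then it is NP-hard to distinguish $\lambda_*=0$ from $\lambda_*=1$. This holds for the loss $|x_3|$, with $\log\tau$ in A1 polynomial in the input length.*

*Proof.* For part 1, take a Subset Sum instance with $r$ items, and a counter range larger than their total and the target. In phase $j$, the controller may add item $j$ to the counter. A final absorbing phase has loss $0$ if the counter equals the target, and $1$ otherwise. All other losses are zero. With $\gamma=1-1/(4r)$, the optimum is either $0$ or $\gamma^r\ge3/4$.

For part 2, allow the deterministic jumps $0$ and $\pm e_i$, so that $\lambda_*=\min_x\ell(x)$. For large buffers, a Lipschitz dip of depth $3\epsilon$ can be hidden in any one of $\Omega(1/\epsilon)^k$ disjoint cells.

For part 3, take a Partition instance $w_1,\dots,w_r$ with total $W$. Let $\beta=1/(4W^2)$ and $t=\beta^r$. In phase $j\le r$, the controller chooses $u=\pm w_j$, and
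$$(x_1,x_2,x_3)\mapsto\left(\beta x_1+\beta^ju,\ \ \beta x_2+2\beta ux_1+\beta^ju^2,\ \ x_3\right).$$
Phase $r+1$ applies
$$(x_1,x_2,x_3)\mapsto\left(0,\ 0,\ (1-t^2)x_3+tx_2\right)$$
and returns to phase 1. All the linear parts have norm at most one.

Consider a round that begins with $x_1=x_2=0$, as every round after the first does. If $y$ is the signed sum after $j$ phases, then $(x_1,x_2)=\beta^j(y,y^2)$, and these coordinates are not clipped. The round therefore replaces $x_3$ by $\min\{1,(1-t^2)x_3+t^2y^2\}$, where $y$ is now the full signed sum.

If a partition exists, playing it makes $|x_3|$ shrink by the factor $1-t^2$ in each round. Otherwise $y^2\ge1$ always, and $1-x_3$ shrinks at least that fast under every policy. So $\lambda_*$ is $0$ or $1$, and A1 holds with $\tau=O(r/t^2)$. ∎

## 7 Conclusions

For controlled random walks, the dual ALP has explicit features that represent a smoothed version of every policy with no constraint violation. For a fixed number of queues, this gives near-optimal control in time polylogarithmic in the buffer sizes or in $1/(1-\rho)$.

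Two questions remain open. Theorem 7 is polynomial in $\kappa$, and we do not know whether $\log\kappa$ would suffice. Also, the constants in our bounds are large and we have run no experiments, so the number of features needed in practice is unknown.
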